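\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\uh}{\mathbin{\upharpoonright}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pf}{\operatorname{P}_{\!f}}
\newcommand{\Ef}{\operatorname{E}_f}
\newcommand{\Cf}{\operatorname{C}_f}
\newcommand{\es}{\langle\,\rangle}

\begin{document}

\title[Energy randomness and a priori complexity]{Energy randomness is not always determined by a priori complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Miller and Rute proved that $X\in 2^\omega$ is $f$-energy random if and only if $\sum_n f(n)2^{-\KM(X\uh n)}<\infty$, provided that $f$ is computable and amicable and that the real $|f|=\sum_n f(n)2^{-n}$ is computable. We show how far this can be extended among computable $f$ with $|f|<\infty$. If $|f|$ is Turing complete, then there are two sequences whose initial segments have the same a priori complexity up to an additive constant, exactly one of which is $f$-energy random. The Miller--Rute criterion itself is valid exactly when $|f|$ is $K$-trivial, and amicability plays no role. Both results rest on a characterization that holds for every computable $f$ with $|f|<\infty$: a sequence is $f$-energy random if and only if it is Martin-L\"of random or the above series converges relative to the oracle $|f|$.
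\end{abstract}

\maketitle

\section{Introduction}

Many notions of algorithmic randomness can be described both by measures and by the complexity of initial segments. The model is the Levin--Schnorr theorem, one form of which says that $X\in2^\omega$ is Martin-L\"of random exactly when the a priori complexity $\KM(X\uh n)$ is $n+O(1)$. Reimann~\cite{Rei} found an analogue for partial randomness. For computable $s\in(0,1)$, we have $\KM(X\uh n)\geq sn-O(1)$ exactly when $X$ is random for a measure with $\mu[\sigma]=O(2^{-s|\sigma|})$.

Energy randomness replaces this pointwise bound on the measure by an averaged one. Given $f\colon\omega\to[0,\infty)$, a sequence is \emph{$f$-energy random} if it is random for some, possibly noncomputable, measure $\mu$ of finite energy
\[
\Ef(\mu)=\sum_{\sigma\in2^{<\omega}}f(|\sigma|)\mu[\sigma]^2.
\]
The case $f(n)=2^{sn}$ arose in the work of Diamondstone and Kjos-Hanssen~\cite{DK} on members of random closed sets. Energy estimates also appear in the study of zeros of random Brownian motion by Allen, Bienvenu, and Slaman~\cite{ABS}.

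Miller and Rute~\cite[Theorem~6.1]{MR} supplied the description by complexity. They proved that $X$ is $f$-energy random if and only if
\begin{equation}\label{eq:MR}
\sum_{n\in\omega}f(n)2^{-\KM(X\uh n)}<\infty,
\end{equation}
for computable $f$ satisfying two further hypotheses. First, the real $|f|=\sum_n f(n)2^{-n}$ must be computable. Second, $f$ must be \emph{amicable}, a regularity condition that holds, for instance, when $f$ is nondecreasing. These hypotheses are used only to prove that \eqref{eq:MR} is sufficient. To our knowledge, theirs is the most general result of this kind to date.

It is natural to hope that \eqref{eq:MR}, or some refinement of it, works for every computable $f$. Our main example rules this out.

\begin{thm}\label{thm:twins}
Let $f$ be computable, with $|f|$ finite and Turing complete. There are $X,Y\in2^\omega$ with
\[
\KM(X\uh n)=\KM(Y\uh n)+O(1)
\]
such that $Y$ is $f$-energy random and $X$ is not. Moreover, given any $g\colon\omega\to\omega$ tending to infinity, we can arrange that $\KM(X\uh n)\geq n-g(n)-O(1)$.
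\end{thm}

The function $\KM$ is only defined up to an additive constant. So for such $f$, no condition on the function $n\mapsto\KM(X\uh n)$, effective or not, characterizes $f$-energy randomness. The theorem applies to some increasing functions $f$, and to $f(n)=2^{n-G(n)}$ for every Solovay function $G$; see Section~\ref{sec:examples}.

We also find the exact range of validity of \eqref{eq:MR} among computable weights. Recall that a real $\alpha$ is \emph{$K$-trivial} if its binary expansion satisfies $K(\alpha\uh n)\leq K(n)+O(1)$, where $K$ is prefix-free complexity.

\begin{thm}\label{thm:trivial}
Let $f$ be computable with $|f|<\infty$. The $f$-energy random sequences are exactly those satisfying \eqref{eq:MR} if and only if $|f|$ is $K$-trivial.
\end{thm}

Thus amicability can be dropped, and the validity of the criterion depends on $f$ only through the number $|f|$. In order to prove these two theorems, we first characterize $f$-energy randomness in general.

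\begin{thm}\label{thm:general}
Let $f$ be computable with $|f|<\infty$. A sequence $X$ is $f$-energy random if and only if it is Martin-L\"of random or
\[
\sum_{n\in\omega}f(n)2^{-\KM^{|f|}(X\uh n)}<\infty.
\]
\end{thm}

The oracle appears although the definition of $f$-energy randomness mentions none. The reason is that a measure of finite energy either has a square-integrable density or computes $|f|$. Throughout the paper $f$ is computable, so we do not address the question in \cite{MR} about noncomputable exponents $s$.

Several ingredients come from earlier work. We use Rute's description of energy randomness by capacity tests, and Nies's theorem~\cite{Nies} that $K$-trivial reals are low for $K$. The estimate in Section~\ref{sec:greedy} follows the first-entrance argument by which Benjamini, Pemantle, and Peres~\cite{BPP} reproved Lyons's capacity bound for percolation~\cite{Lyons}. The sequence $X$ of Theorem~\ref{thm:twins} comes from inserting zeros into a random sequence that codes the places of insertion. This is the method of the ``no-gap'' theorem of Bienvenu and Downey~\cite{BD}; see also \cite[Theorem~3.1 and Proposition~3.2]{BDMN}. That method gives no control over the energy, and $Y$ needs a different construction.

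\section{Randomness and potential}

We write $\es$ for the empty string, $\lambda$ for the uniform measure on $2^\omega$, and $\lambda_\sigma$ for the uniform probability measure on $[\sigma]$. Logarithms are to base $2$. Measures are finite Borel measures on $2^\omega$. A sequence is \emph{$\mu$-random} if, for some oracle $A$ that computes $\mu$, it passes all Martin-L\"of tests for $\mu$ that are effective relative to $A$. This is the definition of Reimann and Slaman~\cite{RS}. By Day and Miller~\cite{DM}, it agrees with the definition that uses $\mu$ itself as the oracle.

Let $\M^A=2^{-\KM^A}$ be the universal $A$-left-c.e.\ semimeasure, with $\M^A(\es)\leq1$, and put
\[
d^A(\sigma)=2^{|\sigma|}\M^A(\sigma).
\]
We omit an empty oracle. The function $d^A$ is a supermartingale. In particular, appending a bit at most doubles it, and one of the two bits does not increase it. Also, for every prefix-free set $S$ of extensions of $\tau$,
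\begin{equation}\label{eq:kolm}
\sum_{\sigma\in S}\lambda_\tau[\sigma]\,d^A(\sigma)\leq d^A(\tau).
\end{equation}

We need the following known facts, for which see \cite{DH,SUV}.
\begin{enumerate}
\item[(F1)] Let $A$ compute $\nu$, and let $\nu[X\uh n]>0$ for all $n$. If $X$ is $\nu$-random relative to $A$, then $\KM^A(X\uh n)=-\log\nu[X\uh n]+O(1)$. Otherwise, $\M^A(X\uh n)/\nu[X\uh n]\to\infty$. (For the latter, note that if the test $\{U_k\}$ covers $X$, then $\M^A$ dominates the measure $\sum_k\nu(\,\cdot\cap U_k)$ up to a constant factor.)
\item[(F2)] If a fixed monotone machine outputs an extension of $\tau$ on input $\sigma$, then $\KM(\tau)\leq\KM(\sigma)+O(1)$.
\item[(F3)] A real $\alpha$ is $K$-trivial if and only if $K(x)\leq K^\alpha(x)+O(1)$ for all strings $x$ (Nies~\cite{Nies}).
\end{enumerate}

\subsection*{Standing assumptions}

From now on $f\colon\omega\to[0,\infty)$ is computable and $|f|<\infty$. If $f$ has finite support, then $|f|$ is computable, all of our series converge, and every sequence is $f$-energy random \cite[Remark~3.8]{MR}. There is nothing to prove in that case, so we assume that $f$ has infinite support. Set
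\[
\alpha=|f|,\qquad a_n=f(n)2^{-n},\qquad r_n=\sum_{m\geq n}a_m.
\]
The numbers $r_n$ are positive, tend to $0$, and are uniformly computable from $\alpha$. If $r_n=O(2^{-n/2})$, then $\alpha$ is computable. Therefore,
\begin{equation}\label{eq:large}
\text{if $\alpha$ is noncomputable, then $f(n)\geq2^{n/2}$ for infinitely many $n$.}
\end{equation}

\subsection*{Potential and capacity}

The \emph{potential} of a measure is $\Pf\mu(X)=\sum_nf(n)\mu[X\uh n]$. We use the same notation for semimeasures, so
\[
\Pf\M^A(X)=\sum_{n\in\omega}f(n)2^{-\KM^A(X\uh n)}=\sum_{n\in\omega}a_nd^A(X\uh n).
\]
The measure $\sum_\sigma2^{-K^A(\sigma)}\lambda_\sigma$ is left-c.e.\ in $A$. Hence there is a constant $\gamma_A>0$ such that for all $X$,
\begin{equation}\label{eq:KtoKM}
\Pf\M^A(X)\geq\gamma_A\sum_{\sigma\in2^{<\omega}}2^{-K^A(\sigma)}\Pf\lambda_\sigma(X).
\end{equation}
The \emph{mutual energy}
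\[
\langle\mu,\nu\rangle=\int\Pf\mu\,d\nu=\sum_{\sigma\in2^{<\omega}}f(|\sigma|)\mu[\sigma]\nu[\sigma]
\]
is symmetric, obeys the Cauchy--Schwarz inequality, and satisfies $\langle\mu,\mu\rangle=\Ef(\mu)$. The \emph{capacity} $\Cf(U)$ is the infimum of $\mu(2^\omega)$ over all $\mu$ with $\Pf\mu\geq1$ on $U$. We take two facts about it from \cite{MR}. Both hold under our standing assumptions.
\begin{enumerate}
\item[(F4)] For each clopen $V$ there is a measure $\nu$ with $\nu(V)=\nu(2^\omega)=\Cf(V)$ and $\Pf\nu=1$ on $V$ \cite[Lemma~4.5]{MR}. In particular, $\Ef(\nu)=\Cf(V)$.
\item[(F5)] A sequence $X$ is not $f$-energy random if and only if $X\in\bigcap_kU_k$ for some computable sequence of $\Sigma^0_1$-classes with $\Cf(U_k)\leq2^{-k}$ (Rute; see \cite[Theorem~4.8]{MR}).
\end{enumerate}

\section{Greedy measures}\label{sec:greedy}

Miller and Rute use amicability to enumerate a measure whose potential is at least $1$ on a given $\Sigma^0_1$-class $U$. Its mass is at most $(2\|f\|+2)\Cf(U)$, where $\|f\|=\sup_n a_n/(2r_{n+1})$; amicability means that this supremum is finite. A greedy rule achieves the constant $2$ for all $f$.

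\begin{lem}\label{lem:greedy}
For each $\Sigma^0_1$-class $U$ there is a function $w\colon2^{<\omega}\to[0,\infty)$, left-c.e.\ in $\alpha$ uniformly in an index for $U$, such that
\[
\sum_\sigma w(\sigma)\leq2\Cf(U)\qquad\text{and}\qquad(\forall X\in U)\ \sum_\sigma w(\sigma)\Pf\lambda_\sigma(X)\geq1.
\]
\end{lem}
\begin{proof}
Enumerate, without repetition, a finite or infinite prefix-free set $\{\sigma_0,\sigma_1,\dots\}$ that generates $U$. The potential of $\lambda_{\sigma_u}$ is constant on $[\sigma_t]$, so its value there is $\kappa_{ut}=\langle\lambda_{\sigma_u},\lambda_{\sigma_t}\rangle$. Explicitly, if $u\neq t$ and the longest common prefix of $\sigma_u$ and $\sigma_t$ has length $\ell$, then $\kappa_{ut}=\sum_{n\leq\ell}f(n)$. On the diagonal,
\[
\kappa_{tt}=\sum_{n<|\sigma_t|}f(n)+2^{|\sigma_t|}r_{|\sigma_t|}>0.
\]
All of these numbers are computable from $\alpha$. Define recursively
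\[
w_t=\frac1{\kappa_{tt}}\max\Bigl\{0,\ 1-\sum_{u<t}w_u\kappa_{ut}\Bigr\}.
\]
Let $w(\sigma_t)=w_t$, and let $w$ vanish on all other strings. Then $\sum_{u\leq t}w_u\kappa_{ut}\geq1$, which gives the bound on the potential. Equality holds whenever $w_t>0$.

Now fix $T$, and let $\mu=\sum_{t\leq T}w_t\lambda_{\sigma_t}$ and $m=\sum_{t\leq T}w_t$. By symmetry,
\[
\Ef(\mu)=\sum_{u,t\leq T}w_uw_t\kappa_{ut}\leq2\sum_{t\leq T}w_t\sum_{u\leq t}w_u\kappa_{ut}=2m.
\]
Take $\nu$ from (F4) for $V=\bigcup_{t\leq T}[\sigma_t]$. Since $\mu$ is concentrated on $V$,
\[
m^2=\langle\nu,\mu\rangle^2\leq\Ef(\nu)\Ef(\mu)\leq2m\Cf(V).
\]
So $m\leq2\Cf(V)\leq2\Cf(U)$ for every $T$.
\end{proof}

\begin{lem}\label{lem:diverge}
If $X$ is not $f$-energy random, then $\sum_\sigma2^{-K^\alpha(\sigma)}\Pf\lambda_\sigma(X)=\infty$.
\end{lem}
\begin{proof}
Take $\{U_k\}$ from (F5), apply Lemma~\ref{lem:greedy} to each $U_k$, and let $w$ be the sum of the resulting functions. Then $w$ is left-c.e.\ in $\alpha$ and $\sum_\sigma w(\sigma)\leq4$. By the coding theorem, $w(\sigma)=O(2^{-K^\alpha(\sigma)})$. Each $k$ contributes at least $1$ to $\sum_\sigma w(\sigma)\Pf\lambda_\sigma(X)$, so this sum is infinite.
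\end{proof}

\section{Characterizing energy randomness with an oracle}

The other half of Theorem~\ref{thm:general} comes from a dichotomy for measures.

\begin{lem}\label{lem:dichotomy}
Let $\Ef(\mu)<\infty$. Then either every $\mu$-random sequence is Martin-L\"of random, or every oracle that computes $\mu$ also computes $\alpha$.
\end{lem}
\begin{proof}
Let $q_n=2^n\sum_{|\sigma|=n}\mu[\sigma]^2$, so that $\Ef(\mu)=\sum_na_nq_n$. The inequality $(x+y)^2\leq2(x^2+y^2)$ shows that $q_n$ is nondecreasing.

Suppose that $q_n\leq q$ for all $n$. If $V$ is a union of cylinders of length $n$, then Cauchy--Schwarz gives $\mu(V)^2\leq q_n\lambda(V)$. Hence $\mu(U)\leq\sqrt{q\lambda(U)}$ for all open $U$. So every Martin-L\"of test has a computable subsequence that is a test for $\mu$, and the first alternative holds.

Otherwise $q_n\to\infty$. Fix an integer $c\geq\Ef(\mu)$. By monotonicity, $r_nq_n\leq c$ for all $n$. Given $k$, an oracle for $\mu$ can find $n$ with $q_n>c2^k$. Then $\sum_{m<n}a_m$ is within $2^{-k}$ of $\alpha$.
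\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\Ef(\lambda)=\alpha<\infty$, every Martin-L\"of random is $f$-energy random. By Lemma~\ref{lem:diverge} and \eqref{eq:KtoKM}, so is every $X$ with $\Pf\M^\alpha(X)<\infty$.

Conversely, suppose that $X$ is not Martin-L\"of random but is $\mu$-random, where $\Ef(\mu)<\infty$. Let $A$ be an oracle witnessing that $X$ is $\mu$-random. By Lemma~\ref{lem:dichotomy}, $A$ computes $\alpha$. So (F1) gives
\[
\M^\alpha(X\uh n)=O(\M^A(X\uh n))=O(\mu[X\uh n]).
\]
The function $\Pf\mu$ is lower semicomputable in $A$ and has finite $\mu$-integral. By Markov's inequality, its superlevel sets provide a test for $\mu$, so $\Pf\mu(X)<\infty$. It follows that $\Pf\M^\alpha(X)<\infty$.
\end{proof}

\section{When can the oracle be removed?}

Assume for the moment that $\alpha$ is not $K$-trivial. We want a sequence that is not Martin-L\"of random, on which $\Pf\M$ is finite and $\Pf\M^\alpha$ is infinite. Its building blocks will be shortest descriptions followed by runs of zeros. A well-chosen description raises $d^\alpha$ far above $d$. The zeros then multiply both by a factor that is just small enough to keep the contribution to $\Pf\M$ negligible.

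We start with a version of the familiar fact that shortest descriptions are incompressible. Let $\mathbb U$ be the universal conditional prefix-free machine.

\begin{lem}\label{lem:shortest}
There is an integer $b\geq1$ with the following property. Let $c$ be a positive integer with $d(\tau)\leq c$, and let $p$ be a shortest $\mathbb U$-description of some string given the condition $(\tau,c)$. Then $d(\tau p')\leq bc$ for all $p'\preceq p$.
\end{lem}
\begin{proof}
For $y=(\tau,c)$ and $e\geq1$, enumerate into $W_{y,e}$ each $p$ in the domain of $\mathbb U(\cdot,y)$ that has a prefix $p'$ with $d(\tau p')>4^ec$. Stop the enumeration if $\sum_{p\in W_{y,e}}2^{-|p|}$ is about to exceed $4^{-e}$. By \eqref{eq:kolm}, this never happens when $d(\tau)\leq c$.

For every $y$ we have $\sum_{e\geq1}\sum_{p\in W_{y,e}}2^{e-|p|}\leq1$. The Kraft--Chaitin theorem gives
\[
K(\mathbb U(p,y)\mid y)\leq|p|-e+O(1)\qquad\text{for }p\in W_{y,e},
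\]
with a constant independent of $y$, $e$, and $p$. So for a fixed large $e$, no $W_{y,e}$ contains a shortest description. Take $b=4^e$.
\end{proof}

We keep track of the potential with the function
\[
\Phi(\sigma)=\sum_{n<|\sigma|}a_nd(\sigma\uh n)+r_{|\sigma|}d(\sigma).
\]
Appending a bit that does not increase $d$ does not increase $\Phi$ either.

\begin{lem}\label{lem:extend}
Assume that $\alpha$ is not $K$-trivial. For every string $\rho$ and every $i\in\omega$, there is a proper extension $\rho'$ of $\rho$ such that
\begin{enumerate}
\item $\Phi(\rho')\leq\Phi(\rho)+2^{-i}$,
\item $K(\rho')\leq|\rho'|-i$, and
\item $\Pf\M^\alpha(X)\geq i$ for all $X\in[\rho']$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a positive integer $c\geq d(\rho)$ and let $\epsilon=2^{-i}/(5bc)$. By appending bits that do not increase $d$, find $\tau\succeq\rho$ with
\[
d(\tau)\leq c,\qquad\Phi(\tau)\leq\Phi(\rho),\qquad r_{|\tau|}<\epsilon.
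\]
Let $y=(\tau,c)$. The implicit constants below may depend on $y$ and $\epsilon$.

For $n\geq|\tau|$, consider the $\alpha$-computable numbers
\[
R(n,k)=\sum_{l\geq0}a_{n+l}2^{\min\{l,k\}}=\sum_{l<k}a_{n+l}2^l+2^kr_{n+k}.
\]
We have $R(n,0)=r_n<\epsilon$ and $R(n,k+1)\leq2R(n,k)$. As $k\to\infty$, the value $R(n,k)$ tends to $2^{-n}\sum_{m\geq n}f(m)$, which is infinite by \eqref{eq:large}. So $\alpha$ can search for and find a number $k(n)$ with
\[
\epsilon<R(n,k(n))<4\epsilon.
\]
Since $R(n,k)\leq2^kr_n$, we have $k(n)\to\infty$.

For a string $x$, let $x^*$ be the first shortest description of $x$ given $y$ to halt. Put
\[
e=|x^*|-K^\alpha(x),\qquad n=|\tau x^*|,\qquad k=k(n),\qquad\rho'=\tau x^*0^k.
\]
By (F3), we can let $x$ range over a sequence along which $e\to\infty$. Then $n$ and $k$ also tend to infinity. We claim that $\rho'$ is as required once $e$ is large.

By Lemma~\ref{lem:shortest}, $d$ is at most $bc$ between $\tau$ and $\tau x^*$. Hence $d(\tau x^*0^l)\leq bc2^l$ for all $l$, and
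\[
\Phi(\rho')\leq\Phi(\tau)+bc\,r_{|\tau|}+bc\,R(n,k)\leq\Phi(\rho)+5bc\epsilon.
\]
This is (1).

The string $x^*$ belongs to the prefix-free domain of $\mathbb U(\cdot,y)$. Thus $K(\rho')\leq|x^*|+2\log k+O(1)$, whereas $|\rho'|\geq|x^*|+k$. This gives (2) for large $k$.

For (3), suppose that we are given $e$ and a shortest $\alpha$-description of $x$. With oracle $\alpha$ we can compute $x$ and $|x^*|$, then $x^*$, then $k$, and finally $\rho'$. Therefore,
\[
K^\alpha(\rho')\leq K^\alpha(x)+2\log e+O(1)\leq n-e+2\log e+O(1).
\]
If $X\in[\rho']$, then $\lambda_{\rho'}[X\uh(n+l)]=\min\{1,2^{k-l}\}$, so $\Pf\lambda_{\rho'}(X)\geq2^nR(n,k)>2^n\epsilon$. By \eqref{eq:KtoKM},
\[
\Pf\M^\alpha(X)\geq\gamma_\alpha2^{n-K^\alpha(\rho')}\epsilon.
\]
The right side is at least a positive constant times $2^e/e^2$, so it exceeds $i$ for large $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trivial}]
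Every $f$-energy random $X$ satisfies \eqref{eq:MR}. This is \cite[Corollary~3.6]{MR}, and it also follows from Theorem~\ref{thm:general}.

Suppose that $\alpha$ is $K$-trivial and $X$ is not $f$-energy random. By Lemma~\ref{lem:diverge} and (F3), we have $\sum_\sigma2^{-K(\sigma)}\Pf\lambda_\sigma(X)=\infty$. So \eqref{eq:MR} fails by \eqref{eq:KtoKM}.

Now suppose that $\alpha$ is not $K$-trivial. Starting from $\es$, apply Lemma~\ref{lem:extend} successively for $i=0,1,2,\dots$, and let $X$ be the union of the resulting strings. By (1), the partial sums of $\Pf\M(X)$ are at most $\Phi(\es)+2$, so $X$ satisfies \eqref{eq:MR}. By (2), $X$ is not Martin-L\"of random. By (3), $\Pf\M^\alpha(X)=\infty$. Theorem~\ref{thm:general} shows that $X$ is not $f$-energy random.
\end{proof}

\section{Two sequences with the same complexity}

Both sequences in Theorem~\ref{thm:twins} will have complexity $n-h(n)+O(1)$, where $h$ is unbounded but grows very slowly. Each will look random apart from occasional predictable zeros, one for each increase of $h$. They differ in how these zeros are announced. We build $Y$ first, along with $h$, and then make $X$ match it.

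\subsection*{The energy random sequence}

In $Y$, each predictable zero directly follows a \emph{signal}, a prefix that belongs to a certain decidable set. We need signals that occur arbitrarily late, barely increase $d$, and contribute little to $\Pf\M^\alpha$. The next lemma provides them. Its strategy of issuing a new set whenever the old one has been compressed is in the style of Ku\v{c}era and Slaman~\cite{KS}.

\begin{lem}\label{lem:signal}
Given a string $\tau$ and rationals $c>0$ and $\delta\in(0,1]$, we can compute a decision procedure for a prefix-free set $S(\tau,c,\delta)$ of proper extensions of $\tau$ with the following property. If $d(\tau)\leq c$, then for every $\eta>0$ there are arbitrarily long $\sigma\in S(\tau,c,\delta)$ such that
\begin{enumerate}
\item $d(\sigma)\leq(1+\delta)^2c$,
\item $\displaystyle\sum_{|\tau|\leq m<|\sigma|}a_md^\alpha(\sigma\uh m)\leq64\,\delta^{-2}\,r_{|\tau|}d^\alpha(\tau)$, and
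\item $r_{|\sigma|}d^\alpha(\sigma)\leq\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix, once and for all, a computable sequence of positive integers $j_n$ with $\sum_n2^{-j_n}\leq1$ and $a_n=O(2^{-j_n})$. For example, take $2^{-j_n}$ within a factor of $4$ of a small fixed rational multiple of $a_n+2^{-n}$. Let $k_n=j_n+\lceil\log(4/\delta)\rceil$. For every $N$ we have $\sum_{n\geq N}a_n/r_n\geq\sum_{n\geq N}a_n/r_N=1$, so $\sum_na_n/r_n$ diverges. Consequently,
\begin{equation}\label{eq:dini}
\sum_{n\in\omega}2^{-k_n}\leq\frac\delta4\qquad\text{and}\qquad\sum_{n\in\omega}\frac{2^{-k_n}}{r_n}=\infty.
\end{equation}

\emph{Construction.} We enumerate $S=S(\tau,c,\delta)$ in finite batches, each labeled by a number $n$. Call a batch \emph{spoiled} if the average of $d$ over it exceeds $(1+\delta)c$. This is a c.e.\ condition. Each stage attends to one label, and each label is attended to infinitely often.

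At a stage $t$ attending to $n$, we act if there is no batch labeled $n$ yet, or if the latest one is seen within $t$ steps to be spoiled. To act, find an $\ell\geq\max\{t,n,|\tau|\}$ that is at least the length of every string already in $S$ and satisfies
\begin{equation}\label{eq:window}
\sum_{l<k_n}a_{\ell+l}2^l<2^{-n}.
\end{equation}
The search succeeds because $a_m\to0$. Let $F$ consist of the extensions of $\tau$ of length $\ell$ that have no prefix in $S$ so far. Add the batch $\{\xi0^{k_n}\colon\xi\in F\}$ to $S$, with label $n$.

A batch covers at most half of what was still uncovered in $[\tau]$, so $F$ is never empty. The set $S$ is prefix-free by construction. It is decidable because the strings added at stage $t$ are longer than $t$.

\emph{The batches settle down.} Assume that $d(\tau)\leq c$. By \eqref{eq:kolm}, the spoiled batches have total $\lambda_\tau$-measure at most $1/(1+\delta)\leq1-\delta/2$. Each label $n$ has at most one unspoiled batch, and its measure is at most $2^{-k_n}$. By \eqref{eq:dini}, $S$ covers $\lambda_\tau$-measure at most $1-\delta/4$.

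It follows that every set $F$ in the construction has measure at least $\delta/4$. So every batch labeled $n$ has measure at least $\delta2^{-k_n}/4$. The batches cover disjoint sets, so there is a last batch $B_n$ labeled $n$, and it is not spoiled.

\emph{Choosing a signal.} Let $\ell\geq n$ and $F$ be the parameters of $B_n$, and choose $\sigma=\xi0^{k_n}$ uniformly at random from $B_n$. We bound the probability that each condition fails.

The mean of $d(\sigma)$ is at most $(1+\delta)c$. By Markov's inequality, (1) fails with probability at most $1/(1+\delta)\leq1-\delta/2$.

The distribution of $\xi$ is at most $4/\delta$ times the uniform distribution on all extensions of $\tau$ of length $\ell$. So for $|\tau|\leq m\leq\ell$, the mean of $d^\alpha(\xi\uh m)$ is at most $(4/\delta)d^\alpha(\tau)$. Also $d^\alpha(\xi0^l)\leq2^ld^\alpha(\xi)$. By \eqref{eq:window}, the mean of the sum in (2) is at most
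\[
\frac4\delta\,d^\alpha(\tau)\bigl(r_{|\tau|}+2^{-n}\bigr).
\]
For all large $n$, this is at most $(8/\delta)r_{|\tau|}d^\alpha(\tau)$, and then (2) fails with probability at most $\delta/8$.

Finally, let $u_n=\sum_{\sigma\in B_n}\lambda_\tau[\sigma]d^\alpha(\sigma)$. Since $r_{|\sigma|}\leq r_n$, the mean of $r_{|\sigma|}d^\alpha(\sigma)$ is at most $(4/\delta)2^{k_n}r_nu_n$. By \eqref{eq:kolm}, $\sum_nu_n\leq d^\alpha(\tau)$. Comparing this with the divergent series in \eqref{eq:dini} gives
\[
\liminf_{n\to\infty}2^{k_n}r_nu_n=0.
\]
Hence for infinitely many $n$, (3) fails with probability at most $\delta/8$.

For infinitely many $n$, the three probabilities therefore add up to at most $1-\delta/4$. For each such $n$, some $\sigma\in B_n$ satisfies all three conditions, and $|\sigma|>n$.
\end{proof}

\begin{prop}\label{prop:Y}
Let $g\colon\omega\to\omega$ tend to infinity. There are an $f$-energy random $Y$ and an unbounded nondecreasing function $h\colon\omega\to\omega$ such that $h(n)\leq g(n)$ and $h(2n)\leq h(n)+1$ for all $n$, and
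\[
\KM(Y\uh n)=n-h(n)+O(1).
\]
\end{prop}
\begin{proof}
Let $c_i=2^i\prod_{j<i}(1+2^{-j})^2$, and note that $c_i=O(2^i)$. Starting with $T_0=\{\es\}$, define
\[
S_i=\bigcup_{\tau\in T_i}S(\tau,c_i,2^{-i}),\qquad T_{i+1}=\{\sigma0\colon\sigma\in S_i\}.
\]
These sets are prefix-free and uniformly decidable, and all strings in $S_i$ are longer than $i$. So $\bigcup_iS_i$ is decidable. Let $\nu$ be the computable probability measure under which the next bit is $0$ after a string in $\bigcup_iS_i$, and is a fair coin toss after any other string.

We choose strings $\tau_i\in T_i$ with $d(\tau_i)\leq c_i$, beginning with $\tau_0=\es$. Given $\tau_i$, apply Lemma~\ref{lem:signal} with $\eta=8^{-i}$ to obtain $\sigma_i\in S(\tau_i,c_i,2^{-i})$. Take its length $n_i$ so large that $g(n)>i$ for all $n\geq n_i$, and that $n_i\geq2n_{i-1}$ if $i>0$. Let $\tau_{i+1}=\sigma_i0$. Conditions (1) and (3) give
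\[
d(\tau_{i+1})\leq2(1+2^{-i})^2c_i=c_{i+1},\qquad r_{|\tau_{i+1}|}d^\alpha(\tau_{i+1})\leq2\cdot8^{-i}.
\]
Put $Y=\bigcup_i\tau_i$ and $h(n)=|\{i\colon n_i<n\}|$. The choice of the $n_i$ gives the stated bounds on $h$.

For $i\geq1$, conditions (2) and (3) give
\[
\sum_{|\tau_i|\leq m<|\tau_{i+1}|}a_md^\alpha(Y\uh m)\leq64\cdot4^i\cdot2\cdot8^{-(i-1)}+8^{-i}=O(2^{-i}),
\]
where the term $8^{-i}$ accounts for $m=n_i$. So $\Pf\M^\alpha(Y)<\infty$, and $Y$ is $f$-energy random by Theorem~\ref{thm:general}.

The only prefix of $Y$ in $S_i$ is $\sigma_i$. Hence $\nu[Y\uh n]=2^{-n+h(n)}$. In particular,
\[
\frac{\M(\tau_i)}{\nu[\tau_i]}=2^{-i}d(\tau_i)\leq2^{-i}c_i=O(1).
\]
By (F1), $Y$ is $\nu$-random and $\KM(Y\uh n)=n-h(n)+O(1)$.
\end{proof}

\subsection*{The matching sequence}

The sequence $X$ announces its predictable zeros by Ku\v{c}era--G\'acs coding, which we use in the form given by Merkle and Mihailovi\'c~\cite{MM}. The coding leaves almost nothing in $X$ that is unknown to $\emptyset'$.

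\begin{prop}\label{prop:X}
Let $h\colon\omega\to\omega$ be nondecreasing, with $h(2n)\leq h(n)+1$ for all $n$. There is an $X\in2^\omega$ such that
\[
\KM(X\uh n)=n-h(n)+O(1)\qquad\text{and}\qquad\KM^{\emptyset'}(X\uh n)=O(\sqrt{n+1}).
\]
\end{prop}
\begin{proof}
Fix $J\in2^\omega$, to be specified at the end. Let $\theta_j=\prod_{u<j}(1+2^{-u})$. We build $Z=z_0z_1\cdots$ from blocks of lengths $|z_j|=j+2$.

Suppose that $\zeta=z_0\cdots z_{j-1}$ satisfies $d(\zeta)\leq\theta_j$, as it does for $j=0$. Call a string $z$ of length $j+2$ \emph{admissible} if $d(\zeta z)\leq\theta_{j+1}$. By \eqref{eq:kolm}, the proportion of inadmissible strings is at most $1/(1+2^{-j})\leq1-2^{-j-1}$. So at least two strings are admissible. Let $z_j$ be the leftmost of them if $J(j)=0$, and the rightmost if $J(j)=1$.

The numbers $\theta_j$ are bounded, so $Z$ is Martin-L\"of random by (F1). Moreover, a partial computable procedure recovers $J(j)$ from $z_0\cdots z_j$. It enumerates the inadmissible strings until all strings on one side of $z_j$ have appeared, which happens for exactly one side.

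Let $X$ be obtained from $Z$ by inserting a zero after each block $z_j$ with $J(j)=1$. Let $\iota(n)$ count the inserted zeros in $X\uh n$. By decoding $J(j)$ at the end of each block, one monotone machine inserts these zeros and another deletes them. The first maps $Z\uh(n-\iota(n))$ to an extension of $X\uh n$, and the second maps $X\uh n$ to $Z\uh(n-\iota(n))$. So by (F2) and (F1),
\[
\KM(X\uh n)=\KM\bigl(Z\uh(n-\iota(n))\bigr)+O(1)=n-\iota(n)+O(1).
\]
The oracle $\emptyset'$ decides admissibility. It can therefore compute $X\uh n$ from $n$ and the first $O(\sqrt{n+1})$ bits of $J$. This proves the bound on $\KM^{\emptyset'}$.

It remains to choose $J$ so that $\iota(n)=h(n)+O(1)$. Given $J\uh j$, put
\[
\iota_j=\sum_{u<j}J(u),\qquad L_j=\iota_j+\sum_{u\leq j}(u+2),\qquad\Delta_j=h(L_j)-\iota_j.
\]
Thus the block $z_j$ ends at length $L_j$ in $X$. Let $J(j)=1$ if and only if $\Delta_j>0$. By induction, $\Delta_j\geq0$ for all $j$.

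For $j\geq1$ we have $L_{j+1}\leq L_j+j+4\leq2L_j$, and so $h(L_{j+1})\leq h(L_j)+1$. Hence $\Delta_{j+1}\leq\max\{\Delta_j,1\}$, which shows that $\Delta_j$ is bounded. For $j\geq1$ and $L_j\leq n\leq L_{j+1}$, the numbers $\iota(n)$ and $h(n)$ are within $1$ of $\iota_j$ and $h(L_j)$, respectively. So $\iota(n)=h(n)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
Take $Y$ and $h$ from Proposition~\ref{prop:Y}, and apply Proposition~\ref{prop:X} to $h$ to get $X$. Both sequences have complexity $n-h(n)+O(1)\geq n-g(n)-O(1)$, and $Y$ is $f$-energy random.

Since $h$ is unbounded, $X$ is not Martin-L\"of random. Since $\alpha$ computes $\emptyset'$, we have $\KM^\alpha(X\uh n)=O(\sqrt{n+1})$. By \eqref{eq:large}, the terms $f(n)2^{-\KM^\alpha(X\uh n)}$ are unbounded, so $\Pf\M^\alpha(X)=\infty$. By Theorem~\ref{thm:general}, $X$ is not $f$-energy random.
\end{proof}

\section{Examples}\label{sec:examples}

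\subsection*{Increasing weights}

Every positive left-c.e.\ real $\beta$ equals $|f|$ for some increasing computable $f$. Indeed, write $\beta=2\sum_mb_m$ for a computable sequence of positive rationals $b_m$, and let $f(n)=\sum_{m\leq n}2^mb_m$. These functions are amicable.

There are noncomputable $K$-trivial left-c.e.\ reals \cite{DH}. For the corresponding weights, \eqref{eq:MR} characterizes energy randomness although $|f|$ is not computable. At the other extreme, let $k_0,k_1,\dots$ be a computable enumeration of the halting problem without repetition. Then
\[
f(n)=\sum_{m\leq n}2^{m-k_m}
\]
is an amicable weight to which Theorem~\ref{thm:twins} applies. So the computability of $|f|$ cannot simply be deleted from \cite[Theorem~6.1]{MR}, even if we allow ourselves to change the criterion.

\subsection*{Solovay functions}

A \emph{Solovay function} is a computable $G\colon\omega\to\omega$ with $K(n)\leq G(n)+O(1)$ for all $n$ and $G(n)\leq K(n)+O(1)$ for infinitely many $n$. For such $G$, the left-c.e.\ real $\sum_n2^{-G(n)}$ is Martin-L\"of random \cite{BD}, and hence Turing complete. So Theorem~\ref{thm:twins} applies to $f(n)=2^{n-G(n)}$.

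For these weights, neither clause of Theorem~\ref{thm:general} is redundant. The sequence $Y$ of Proposition~\ref{prop:Y} is $f$-energy random without being Martin-L\"of random. Chaitin's $\Omega$ is Martin-L\"of random, but it is computable from $|f|$, so its relativized series diverges by \eqref{eq:large}.

\subsection*{Intermediate degrees}

If $|f|$ is neither $K$-trivial nor Turing complete, then Theorem~\ref{thm:trivial} shows that \eqref{eq:MR} does not characterize $f$-energy randomness. We do not know whether, for some such $f$, a different condition on $n\mapsto\KM(X\uh n)$ does.

\end{document}
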